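\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$}
\begin{document}

\begin{center}
\textbf{Candour without Honest Types: Unravelling by Reputation when Managers Have Small, Privately Known Discretion}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} We study Dye's voluntary disclosure game repeated over $N$ reporting periods, with i.i.d.\ earnings taking finitely many values. A risk-neutral manager is paid on interim prices. Good news is released, but he is able to withhold a share $\varepsilon\theta$ of his bad news. Here $\theta\in[0,1]$ is known only to him and has an atomless distribution whose support contains $0$. No manager is committed to candour, and withholding carries no penalty. We prove that, for equally weighted periods and $\varepsilon\to0$, behaviour is governed by $\varepsilon^2N$. If $\varepsilon^2N\to0$, almost all opportunities to withhold are used. If $\varepsilon^2N\to\infty$, then \textit{in every equilibrium almost none are used}. In the second regime we also find the limits of rents, prices and beliefs. A manager of rank $r$ in the distribution of discretion earns $c\sqrt N\,\Phi^{-1}(r)+o(\sqrt N)$, with $c$ explicit, and cumulated abnormal prices converge to the Brownian bridge of Kyle's insider-trading model. Equilibria exist, and no Markov restriction or refinement is imposed. The proof is an entropy argument. For fixed $\varepsilon$ and $N\to\infty$ we obtain candour only up to an error which vanishes with $\varepsilon$.

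\textbf{Mathematics Subject Classification}: Primary 91G50; 91A20; 91B44; Secondary 94A17; 60F17; 60G42

\textbf{Keywords:} Voluntary disclosure; reputation; unravelling; ratchet effect; Brownian bridge; mutual information.

\section{Introduction}

A silent firm may have nothing to say, or it may have something to hide. If investors know that the manager is informed, they read silence as the worst possible news and he discloses everything: this is the \textit{unravelling} of Grossman and Hart [GroH]. Dye [Dye] (in 1985) showed that unravelling stops once the manager may be uninformed. He is then \textit{sparing}, releasing only news above a threshold, rather than \textit{candid}.

Can concern for reputation restore candour? Beyer and Dye [BeyD] (in 2012) showed, over two periods, that strategic managers may release bad news in order to resemble managers who are forthcoming by nature. Gietzmann and Ostaszewski [GieO] (in 2022) questioned explanations that rest on such intrinsic honesty. They let management choose between candid and sparing reporting at each instant, and studied the optimal switching times. In their model, however, the reward for candour is written into the objective. Managers are also assumed to keep to their policy, on the ground that a deviation, although invisible at any one moment, would show up statistically (the Remark ending their \S3.4).

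We ask whether this last consideration is enough by itself. Suppose that all managers care only about prices, that they may deviate whenever they like, and that the market merely prices by Bayes' rule. Does statistical observability make them candid?

If the manager's scope for concealment is public, it does not: he is sparing in every period. But that scope depends on contracts, legal advice and who else shares the news, so it is naturally private. We let it have an atomless distribution reaching down to zero. We take it to be small, so that one period says little about concealment, and we take the record to be long, so that systematic concealment could be measured. Under these assumptions the answer is yes, in \textit{every} equilibrium. Managers with almost no discretion have little choice but to be candid, and all the others imitate them. Discretion is still rewarded, but in the limit the reward depends only on the manager's rank.

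The setting is the repeated Dye model, with one interim date in each period, and not the Black--Scholes model of [GieO]. The assumption that discretion is small is used in the proof, and Section 6 says where.

Subsection 1.1 reviews earlier work. Section 2 gives the model and the results. Section 3 develops the manager's optimization problem and introduces the main device, a `shadow' manager with slightly more discretion. Section 4 contains examples, Section 5 the proofs and Section 6 conclusions. The Appendix proves existence and lists the symbols.

\subsection{Related Literature on Reputation and Disclosure}

Besides [BeyD] and [GieO], multi-period disclosure has been studied by Einhorn and Ziv [EinZ], Grubb [Gru], and Bertomeu, Marinovic, Terry and Varas [BerMTV]. There a disclosure reveals that the manager tends to be informed, which makes later silence more suspicious and so encourages reticence. This is a ratchet effect, and Laffont and Tirole [LafT] showed in a two-period contracting model that a ratchet forces much pooling among a continuum of types. The same force is at work here. It produces candour because what is private is the ability to conceal.

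The general theory of reputation uses commitment types. Fudenberg and Levine [FudL] and Gossner [Gos] bound a patient player's average payoff. Such bounds cannot decide our question, since a competitive market gives the same average price to a manager known to be candid and to one known to be sparing. On behaviour, Cripps, Mailath and Samuelson [CriMS] show that false reputations eventually vanish under imperfect monitoring, and Faingold and Sannikov [FaiS] characterize equilibria in continuous time with one commitment type. Ekmekci et al.\ [EkmGMSW] find intense mimicry by a patient agent in a stopping game with two types. Pei [Pei1, Pei2] dispenses with commitment types, as we do, and characterizes the best equilibrium payoffs of finitely many rational types; his approach does not exclude low-payoff equilibria. We know of no earlier result which derives candour in all equilibria of a long disclosure game having only rational types.

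The limiting price process is that of Kyle [Kyl] and Back [Bac]. De Meyer [DeM] obtains Brownian price dynamics from repeated zero-sum trading games. In those models the insider's information is the asset's value, which gives him a target for the price. Here the persistent private information is independent of value and all types have the same preferences, so the existence of a target is what has to be proved. The use of the entropy chain rule to limit a market's learning comes from [Gos], and the relation between information and drift behind Lemma 5 is a discrete form of Duncan's formula [Dun].

\section{Model generalities and findings}

A firm makes a mandatory report at the end of each of $N$ periods. Its earnings surprises $X_1,\dots,X_N$ are independent copies of a random variable $X$ which takes finitely many values, has mean zero and is not identically zero. The manager's \textit{discretion} $\theta\in[0,1]$ is drawn once, independently of earnings, from a continuous distribution function $G$. Only he knows it. The numbers $q\in(0,1)$ and $\varepsilon>0$ are common knowledge. Period $k$ runs as follows, with fresh chance moves in each period.

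\begin{enumerate}
\item With probability $q$, independently of $X_k$ and $\theta$, the manager learns $X_k$ early, in verifiable form. He cannot prove that he is uninformed.
\item If he learns that $X_k\ge0$, the news is released. If he learns that $X_k<0$, then with probability $\varepsilon\theta$ he may choose to withhold it; otherwise it is released. The market never sees whether he had the choice.
\item The market sets the interim price $P_k$, its conditional expectation of $X_k$.
\item The mandatory report publishes $X_k$.
\end{enumerate}

The manager maximizes $\E\sum_k w_kP_k$. The \textit{pay-for-performance} weights $w_k>0$ are given, and are scaled so that $\sum_k w_k^2=1$. Put
\[
w_*=\max_k w_k,\qquad t_k=\sum_{j\le k}w_j^2,\qquad k(t)=\max\{k:t_k\le t\}.
\]
\textit{Equal weights} means $w_k=N^{-1/2}$, so that $t_k=k/N$.

Let $\omega_k=1$ if the firm is silent in period $k$, and $\omega_k=0$ otherwise. Let $\F_k$ be generated by the public record $(X_j,\omega_j)_{j\le k}$, and put $\F_k^-=\F_{k-1}\vee\sigma(X_k)$. A \textit{strategy} specifies $x_k\in[0,\theta]$ as a measurable function of $\theta$, the past record and $X_k$, with $x_k=0$ when $X_k\ge0$. An opportunity to withhold is used with probability $x_k/\theta$, so
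\begin{equation}
a_k:=\P(\omega_k=1\mid\theta,\F_k^-)=1-q+q\varepsilon x_k. \tag{sil}
\end{equation}
Candour is $x_k=0$, and sparing behaviour is $x_k=\theta$ whenever $X_k<0$.\footnote{A strategy that also depends on the manager's private past can be averaged into one of this form, with the same law of the public record and hence the same pay.} Write $\hat x_k=\E[x_k\mid\F_k^-]$ and $\hat a_k=\E[a_k\mid\F_k^-]$. After a disclosure $P_k=X_k$. After silence Bayes' rule gives $P_k=\gamma_k$, where
\begin{equation}
\gamma_k=\frac{\E[X_k\hat a_k\mid\F_{k-1}]}{\E[\hat a_k\mid\F_{k-1}]}
=\frac{q\varepsilon\,\E[X_k\hat x_k\mid\F_{k-1}]}{1-q+q\varepsilon\,\E[\hat x_k\mid\F_{k-1}]}. \tag{Dye}
\end{equation}
An \textit{equilibrium} is a strategy which is optimal, for each $\theta$, against the prices that it induces. Every public record has positive probability under every strategy, so there are no beliefs off the equilibrium path to specify.

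Write $X^-=\max(-X,0)$, and let $\ell$ be the least positive value of $X^-$. We assume throughout that
\[
\varepsilon\le\tfrac12,\qquad q\varepsilon\,\E X^-/(1-q)\le\ell/2 .
\]
Then $-\ell/2\le\gamma_k\le0$, so withholding bad news always raises the current price. Constants $C$, and those implied by $O(\cdot)$, depend only on $q$ and the law of $X$.

\head{Proposition 1 (Existence and benchmark).} \textit{An equilibrium exists. If instead $\theta$ is common knowledge, the only equilibrium is sparing in every period.}

\bigskip
We measure behaviour by the \textit{concealment ratio}
\[
\mathcal R=\frac{\E\sum_k w_k^2x_k}{\P(X<0)\,\E\theta}\in[0,1].
\]
With equal weights this is the expected number of items withheld, divided by the expected number of opportunities. Fix $q$, $G$ and the law of $X$. The main results concern any sequence of games in which
\begin{equation}
\varepsilon\to0\quad\text{and}\quad w_*/\varepsilon\to0, \tag{long}
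\end{equation}
with an arbitrary equilibrium chosen in each. For equal weights the second condition reads $\varepsilon^2N\to\infty$. It says that the record is long enough to detect a change of order $\varepsilon$ in the frequency of silence.

\head{Theorem 1 (Candour Theorem).} \textit{Assume} (long), \textit{and let $\theta_0$ be the least point of the support of the continuous distribution $G$. Then, along any sequence of equilibria,}
\[
\limsup\mathcal R\le\theta_0/\E\theta .
\]
\textit{In particular, if $\theta_0=0$, then $\mathcal R\to0$, and the average discount for silence $\E\sum_kw_k^2|\gamma_k|$ is $o(\varepsilon)$.}

\bigskip
Theorem 1 is deduced from a description of pay and prices. Define
\begin{equation}
\begin{gathered}
c^2=q(1-q)\,\E(X^-)^2,\qquad g_k=\one_{\{X_k<0\}}(\gamma_k-X_k)/c,\\
M_k=\sum_{j\le k}w_jg_j(\omega_j-\hat a_j).
\end{gathered}\tag{abn}
\end{equation}
Thus $cM_k$ cumulates, over the periods with bad news, the weighted \textit{abnormal price} $P_j-\E[P_j\mid\F_j^-]$. Let $c\,u(y)$ be the equilibrium expected pay of a manager with discretion $y$. Let $\Phi$ be the standard normal distribution function and $B$ a standard Brownian motion.

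\head{Theorem 2 (Rents, prices and beliefs).} \textit{Assume} (long), \textit{with $G$ continuous. For $0<G(y)<1$ put $z(y)=\Phi^{-1}(G(y))$. Along any sequence of equilibria:}

(i) \textit{$u(y)\to z(y)$ for each such $y$;}

(ii) \textit{$\E(M_N-u(\theta))^2\to0$, and $\big(G(\theta),(M_{k(t)})_{t\le1}\big)$ converges in law to $\big(\Phi(B_1),(B_t)_{t\le1}\big)$;}

(iii) \textit{for each such $y$ and each $t<1$,}
\[
\P(\theta\le y\mid\F_{k(t)})-\Phi\left(\frac{z(y)-M_{k(t)}}{\sqrt{1-t}}\right)\to0\quad\textit{in }L^1.
\]

In the limit, then, the market sees $M$ as a Brownian motion, while the manager sees a Brownian bridge ending at $z(\theta)$. The record would be long enough to reveal the discretion of a sparing manager almost at once. In equilibrium the posterior stays diffuse at every $t<1$.

The second condition in (long) cannot be dropped.

\head{Theorem 3 (Short records).} \textit{In every equilibrium}
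\[
\sum_kw_k^2\,\P(X_k<0,\ x_k<\theta)\le C\Big(\varepsilon\sum_kw_k\Big)^2 .
\]

Theorems 1 and 3 together give the following.

\head{Qualitative Corollary.} \textit{Take equal weights, $G$ continuous with $\theta_0=0$, and $\eta>0$. There are $\varepsilon_1>0$ and $L<\infty$ such that, for $\varepsilon\le\varepsilon_1$, every equilibrium has $\mathcal R\ge1-\eta$ if $\varepsilon^2N\le1/L$, and $\mathcal R\le\eta$ if $\varepsilon^2N\ge L$.}

\section{The value of discretion}

Fix an equilibrium. For a process $Q$ write $\Delta Q_k=Q_k-Q_{k-1}$. Write $\partial Q_k$ for the value of $Q_k$ at $\omega_k=1$ less its value at $\omega_k=0$, all other arguments being fixed. Given the past, each value of $(X_k,\omega_k)$ has probability at least
\[
p_0=\min(1-q,q/2)\cdot\min\{\P(X=\xi):\xi\text{ in the support of }X\}.
\]
This holds whatever is known about $\theta$. So, in each filtration used below, an adapted process satisfies
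\begin{equation}
(\partial Q_k)^2\le(2/p_0)\Var(Q_k\mid\text{past up to }k-1). \tag{diff}
\end{equation}

\subsection{The abnormal price}

We may write
\[
P_k=\big[X_k+\hat a_k(\gamma_k-X_k)\big]+(\gamma_k-X_k)(\omega_k-\hat a_k).
\]
Hold the market's functions $\hat a_k,\gamma_k$ fixed and let the manager use any strategy. By (Dye), the square bracket has mean zero given the past. The last term has conditional mean zero when $X_k\ge0$. So his expected pay is $c\,\E M_N$, and we may take $M_N$ as his objective. Note that $g_k=X_k^-/c+O(\varepsilon)$, and that $1/C\le g_k\le C$ when $X_k<0$.

\head{Lemma 1.} \textit{$M$ is an $(\F_k)$-martingale with $|\Delta M_k|\le Cw_k$ and}
\[
\E[(\Delta M_k)^2\mid\F_{k-1}]=(1+O(\varepsilon))\,w_k^2 .
\]
\textit{Under} (long), \textit{$(M_{k(t)})$ converges in law to $B$. For fixed $t<1$, the law of $M_N-M_{k(t)}$ given $\F_{k(t)}$ converges to the normal law with mean $0$ and variance $1-t$, uniformly over records.}

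\head{Proof.} The first assertions follow from (abn), since $\hat a_k(1-\hat a_k)=q(1-q)+O(\varepsilon)$. Martingales which start at $0$, have jumps bounded by numbers tending to $0$, and have predictable quadratic variation at time $t$ tending to $t$, converge in law to $B$ ([EthK], Ch.~7, Theorem 1.4). This applies to $M$. It applies also to the continuation of $M$ from any chosen sequence of records, which gives the uniformity.\done

\subsection{Value functions}

For $y\in[0,1]$ let $U_k(y)$ be the greatest expectation of $M_N$ that a manager with discretion $y$ can obtain from the record at time $k$. Then $U_N(y)=M_N$ and $U_0(y)=u(y)$. Put $J_k=\one_{\{X_k<0\}}$. By (sil), the Bellman equation is
\[
U_{k-1}(y)=\E\Big[U_k(y)|_{\omega_k=0}+(1-q)\,\partial U_k(y)+q\varepsilon yJ_k(\partial U_k(y))^+\,\Big|\,\F_{k-1}\Big].
\]
So $U_k(y)$ is continuous in $y$. It is non-decreasing in $y$, since more discretion gives more strategies.

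\head{Lemma 2.} (i) \textit{$U_k(\theta)=\E[M_N\mid\theta,\F_k]$, and $x_k=\theta$ whenever $J_k\,\partial U_k(\theta)>0$.}

(ii) \textit{For $y\ge\theta$,}
\[
U_{k-1}(y)-\E[U_k(y)\mid\theta,\F_{k-1}]\ge q\varepsilon(y-\theta)\,\E[J_k(\partial U_k(y))^+\mid\F_{k-1}].
\]

\noindent\textbf{Proof.} All records have positive probability, so an optimal strategy is optimal from each of them. This gives (i). The left side of (ii) is $q\varepsilon$ times the conditional mean of $J_k\{y(\partial U_k(y))^+-x_k\,\partial U_k(y)\}$, and $0\le x_k\le\theta$.\done

\subsection{The shadow manager}

Part (ii) says that extra discretion earns something whenever silence is strictly preferred. But most managers have nearly the same rent as their neighbours, so strict preferences must be small in total. To use this we give the manager a random neighbour.

Fix $\delta>0$. Let $\mathcal E$ be exponential with mean $1$, independent of everything in the game. Define
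\[
Y=u(\theta)+\delta\mathcal E,\qquad\Theta=\max\{y\in[0,1]:u(y)\le Y\},
\]
\[
S_k=U_k(\Theta)+Y-u(\Theta).
\]
We call $\Theta$ the \textit{shadow manager}. He takes no part in the play: $S_k$ is his value, up to a constant, along the record produced by $\theta$. Note that $\Theta\ge\theta$, and that $S_k$ is a function of $Y$ and the record alone.

\head{Lemma 3.} (i) \textit{$S$ is a supermartingale for $\sigma(\theta,Y)\vee\F_k$, with $S_k\ge U_k(\theta)$ and $\E[S_k-U_k(\theta)]\le\delta$.}

(ii) $\E\big[(\Theta-\theta)\sum_kJ_k(\partial S_k)^+\big]\le\delta/(q\varepsilon)$.

(iii) \textit{$\P(\Theta<\theta+\eta)\le\kappa(\eta)$, where $\kappa(\eta)\to0$ as $\eta\downarrow0$. The function $\kappa$ may depend on $\delta$ and $G$, but not on $N$, $\varepsilon$, the weights or the equilibrium.}

\head{Proof.} Given $\theta$, the play is independent of $Y$. So Lemma 2(ii) applies with $y=\Theta$, and $S$ is a supermartingale. Also $S_k\ge U_k(\Theta)\ge U_k(\theta)$. We have $\E U_k(\theta)=\E M_N=0$ and $\E S_0=\E Y=\delta$, which gives (i). The expected decrements of $S$ sum to $\E S_0-\E S_N\le\delta$, which gives (ii).

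For (iii), let $m(\eta)=\sup_y(G(y+\eta)-G(y))$. As $G$ is continuous, $m(\eta)\to0$. Take $b\in(0,\frac12)$ and $y_0<y_1$ with $G(y_0)=b$ and $G(y_1)=1-b$. Since $u$ is monotone and $\E u(\theta)^2\le\E M_N^2\le C$, we have $u(y_1)-u(y_0)\le C/\sqrt b$.

Suppose $y_0\le\theta\le y_1-\eta$. Then $\Theta<\theta+\eta$ requires $\delta\mathcal E<u(\theta+\eta)-u(\theta)$, which has conditional probability at most $(u(\theta+\eta)-u(\theta))/\delta$. By Fubini's theorem,
\begin{align*}
\E[u(\theta+\eta)-u(\theta);\ y_0\le\theta\le y_1-\eta]
&\le\int_{y_0}^{y_1}\P(y-\eta\le\theta\le y)\,\mathrm du(y)\\
&\le Cm(\eta)/\sqrt b .
\end{align*}
Hence $\P(\Theta<\theta+\eta)\le2b+m(\eta)+Cm(\eta)/(\delta\sqrt b)$. Let $\kappa(\eta)$ be the infimum of this bound over $b$.\done

\section{Examples of equilibrium behaviour}

\subsection{Example 1}

Let $X=\pm1$ with equal probabilities, let $q=\frac12$, let $\theta$ be uniform on $[0,1]$, and take equal weights. If $\theta$ is public, the manager is sparing and (Dye) prices silence at $-\varepsilon\theta/(2+\varepsilon\theta)$. If $\theta$ is private and (long) holds, the average discount is $o(\varepsilon)$. For $0<y<1$,
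\[
\E\Big[\sum_kP_k\,\Big|\,\theta=y\Big]=\sqrt{N/8}\,\big(\Phi^{-1}(y)+o(1)\big).
\]

\textbf{Commentary to Example 1.} Sparing behaviour against a credulous market would earn an amount of order $\varepsilon N$. Equilibrium rents have the smaller order $\sqrt N$, which is why they are compatible with candour. Their leading term does not involve $\varepsilon$. A rule that halves every manager's discretion therefore leaves rents unchanged to first order.

\subsection{Example 2 (discounting)}

Let $w_k$ be proportional to $d^k$, with $0<d<1$. Then $w_*^{-2}=\sum_{j<N}d^{2j}$. So (long) holds when $\varepsilon\to0$ and $\varepsilon^2\min\{N,(1-d)^{-1}\}\to\infty$. The pay schedule enters the limits in Theorem 2 only through the clock $t_k$.

\subsection{Example 3 (private news intensity)}

Suppose instead that the news received with probability $q$ must always be released. Failing such news, and if $X_k>0$, the manager obtains evidence with probability $\varepsilon\theta$ and may release it or not. For $X_k>0$ the probability of disclosure is then $q+(1-q)\varepsilon x_k$, with $x_k\in[0,\theta]$.

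Interchange silence with disclosure, $q$ with $1-q$, and $X$ with $-X$. We recover (sil) and (abn), with a different $\gamma_k$ which is still $O(\varepsilon)$. Our proofs of the limit of $\mathcal R$ and of Theorem 2 use nothing more about $\gamma_k$. So, under (long) with $\theta_0=0$, a vanishing share of this optional \textit{good} news is released. This is a long-horizon counterpart of the reputation for reticence in [Gru].

\section{Proofs}

The main step is to show that the manager can predict $M_N$ from the start. Put
\[
\rho_k=\E(M_N-U_k(\theta))^2 .
\]

\noindent\textbf{Proposition 2.} \textit{Under} (long), $\rho_0\to0$.

\bigskip
The idea is to count the information which the record carries about $Y$. Since strict preferences for silence are small, the fluctuations of $M$ are not passed on to the manager's prospects (Lemma 4). They must be undone later by his conduct, and that reveals information (Lemmas 5 and 6). The information available is limited by the variance of $u(\theta)$. It is sufficient only if that variance is the whole variance of $M_N$.

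By Lemma 2(i), $\rho_k$ is non-increasing in $k$, and it is bounded by $C$. By Helly's selection theorem, any subsequence of games has a further subsequence along which
\[
\rho_{k(t)}\to\rho(t)\quad\text{for all }t\in[0,1],
\]
with $\rho$ non-increasing. It suffices to work along such a subsequence and prove $\rho(0)=0$. In Lemmas 4--6 the numbers $\delta>0$ and $t<1$ are fixed while the limit is taken. Write
\[
\HH_k=\sigma(Y)\vee\F_k,\qquad\bar U_k=\E[M_N\mid\HH_k],
\]
\[
\bar a_k=\P(\omega_k=1\mid Y,\F_k^-),\qquad\beta_k=1/(1-t_{k-1}).
\]

\head{Lemma 4.}
\[
\limsup\sum_{j\le k(t)}\beta_j\,\E[\Delta\bar U_j\,\Delta M_j]\le C\,\delta^{1/2}(1-t)^{-1/4}.
\]

\noindent\textbf{Proof. Step 1.} Split $\Delta M_j$ as $w_jg_j(\omega_j-\bar a_j)+w_jg_j(\bar a_j-\hat a_j)$. Since $|\bar a_j-\hat a_j|\le\varepsilon$ and $\sum_j\E(\Delta\bar U_j)^2\le C$, the Cauchy--Schwarz inequality shows that the second part contributes at most $C\varepsilon/(1-t)$ to the sum. For the first part, as $0\le g_j\le CJ_j$,
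\[
\E[\Delta\bar U_j\,w_jg_j(\omega_j-\bar a_j)]=\E[w_jg_j\bar a_j(1-\bar a_j)\,\partial\bar U_j]\le Cb_j,
\]
where $b_j:=w_j\,\E[J_j(\partial\bar U_j)^+]$. Put $A_k=\sum_{j>k}b_j$. We claim that
\begin{equation}
A_k\le C\delta^{1/2}(1-t_k)^{3/4}+o(1),\quad\text{uniformly in }k. \tag{tail}
\end{equation}

\textbf{Step 2.} Fix $k<N$ and put $r=\sqrt{1-t_k}$. By Lemma 2(i), $\bar U_j=\E[U_j(\theta)\mid\HH_j]$. So by Lemma 3(i), $D=S-\bar U$ is a non-negative $(\HH_j)$-supermartingale with $\E D_k\le\delta$. Let $\tau$ be the first $j\ge k$ with $D_j>r$, or $\infty$ if there is none. The maximal inequality gives $\P(\tau<\infty)\le\delta/r$.

For $k<j\le\tau\wedge N$ we have $D_{j-1}\le r$, so every possible value of $D_j$ is at most $K:=r/p_0$. The function $f(s)=2Ks-s^2$ is non-negative and increasing on $[0,K]$. For such $j$, therefore,
\[
\E[f(D_j)\mid\HH_{j-1}]\le f(D_{j-1})-\Var(D_j\mid\HH_{j-1}).
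\]
Summing, and using (diff),
\[
\E\sum_{k<j\le\tau\wedge N}(\partial D_j)^2\le C\,\E[f(D_k);\tau>k]\le Cr\delta .
\]
Also, by (diff) and Lemma 1,
\[
\E\sum_{j>k}(\partial\bar U_j)^2\le C\,\E(M_N-\bar U_k)^2\le C\,\E(M_N-M_k)^2\le Cr^2 .
\]

\textbf{Step 3.} Take $\eta>0$ and let $\Gamma=\{\tau=\infty,\ \Theta\ge\theta+\eta\}$. On $\Gamma$ use $(\partial\bar U_j)^+\le(\partial S_j)^++|\partial D_j|$, and bound the terms in $S$ by Lemma 3(ii). Bound the terms in $D$, and the whole sum off $\Gamma$, by the Cauchy--Schwarz inequality and Step 2, noting that $\sum_{j>k}w_j^2=r^2$. Since $\P(\Gamma^c)\le\delta/r+\kappa(\eta)$, this gives
\[
A_k\le\frac{w_*\delta}{q\varepsilon\eta}+Cr(r\delta)^{1/2}+Cr^2\big(\delta/r+\kappa(\eta)\big)^{1/2}.
\]
Now $w_*/\varepsilon\to0$, and $\kappa(\eta)$ may be made as small as we please. This proves (tail).

\textbf{Step 4.} We have $\beta_j=1+\int_0^{t_{j-1}}(1-s)^{-2}\,\mathrm ds$ and $t_{k(s)+1}>s$. Hence
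\begin{align*}
\sum_{j\le k(t)}\beta_jb_j&\le A_0+\int_0^t\frac{A_{k(s)+1}}{(1-s)^2}\,\mathrm ds\\
&\le C\delta^{1/2}\Big(1+\int_0^t(1-s)^{-5/4}\,\mathrm ds\Big)+o(1),
\end{align*}
and the lemma follows.\done

\bigskip
Below, $I$ denotes mutual information and $h$ differential entropy, with natural logarithms. We use four standard facts [CovT]: the chain rule, the data-processing inequality, that conditioning reduces entropy, and that $h(W)\le\frac12\log(2\pi e\Var W)$.

\head{Lemma 5 (Information before time $t$).}
\[
\liminf I(Y;\F_{k(t)})\ge\frac12\log\frac1{1-t}+\frac12\int_0^t\frac{\rho(s)}{(1-s)^2}\,\mathrm ds-C\delta^{1/2}(1-t)^{-1/4}.
\]

\noindent\textbf{Proof.} The variable $X_j$ is independent of $\HH_{j-1}$. So the chain rule gives
\[
I(Y;\F_k)=\sum_{j\le k}\E\,\mathrm{KL}(\bar a_j\,\|\,\hat a_j),
\]
where KL is the relative entropy of two Bernoulli laws. Let $v$ be the maximum of $a(1-a)$ on $[1-q,1-q+q\varepsilon]$, so that $v=q(1-q)+O(\varepsilon)$. The second derivative of KL in its first argument $a$ is $1/(a(1-a))$. So, for every real $\lambda$,
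\[
\mathrm{KL}(\bar a_j\,\|\,\hat a_j)\ge\frac{(\bar a_j-\hat a_j)^2}{2v}\ge\lambda(\bar a_j-\hat a_j)-\frac{v\lambda^2}2 .
\]
Put $V_j=\bar U_j-M_j$ and take $\lambda=\beta_jw_jg_jV_{j-1}$. Then
\[
\E\,\mathrm{KL}(\bar a_j\,\|\,\hat a_j)\ge\beta_j\,\E[V_{j-1}\Delta M_j]-\tfrac12(1+O(\varepsilon))\,\beta_j^2w_j^2\,\E V_{j-1}^2 .
\]
Since $M$ is an $(\F_j)$-martingale, $\E[M_{j-1}\Delta M_j]=0$ and $\E[\bar U_j\Delta M_j]=\E[M_N\Delta M_j]=\E(\Delta M_j)^2$. Therefore
\[
\E[V_{j-1}\Delta M_j]=(1+O(\varepsilon))\,w_j^2-\E[\Delta\bar U_j\,\Delta M_j].
\]
Next, $U_j(\theta)=\E[M_N\mid\theta,Y,\F_j]$ predicts $M_N$ at least as well as $\bar U_j$ does. So
\[
\E V_j^2=\E(M_N-M_j)^2-\E(M_N-\bar U_j)^2\le(1+O(\varepsilon))(1-t_j)-\rho_j .
\]
Combining these, and recalling that $\beta_j\le1/(1-t)$ for $j\le k(t)$,
\[
I(Y;\F_{k(t)})\ge\frac12\sum_{j\le k(t)}w_j^2\big(\beta_j+\beta_j^2\rho_{j-1}\big)-\sum_{j\le k(t)}\beta_j\,\E[\Delta\bar U_j\,\Delta M_j]-o(1).
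\]
By bounded convergence the first sum tends to $\int_0^t\{(1-s)^{-1}+\rho(s)(1-s)^{-2}\}\,\mathrm ds$. Lemma 4 bounds the second.\done

\head{Lemma 6 (Information after time $t$).}
\[
\liminf I(Y;\F_N\mid\F_{k(t)})\ge\tfrac12\log\big(2\pi e(1-t)\big)-1-2\log\Big(\sqrt{\delta+\rho(t)^{1/2}}+\rho(t)^{1/4}\Big).
\]

\noindent\textbf{Proof.} Write $k=k(t)$. Let $T=M_N+\sigma Z$, where $\sigma>0$ and $Z$ is an independent standard normal variable. Given $\F_k$, the variable $S_k$ is a function of $Y$. So
\[
I(Y;\F_N\mid\F_k)\ge I(S_k;T\mid\F_k)\ge h(T\mid\F_k)-h(S_k-T).
\]

For the first entropy, choose in each game a record at time $k$ for which the conditional entropy of $T$ is least. Let $f$ be the conditional density of $T-M_k$. It is bounded by $K=(2\pi\sigma^2)^{-1/2}$, and by Lemma 1 it converges pointwise to the centred normal density with variance $1-t+\sigma^2$. Fatou's lemma applied to $f\log(K/f)\ge0$ gives
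\[
\liminf h(T\mid\F_k)\ge\tfrac12\log\big(2\pi e(1-t)\big).
\]

For the second, suppose that $\E W^+\le m_+$ and $\E W^-\le m_-$, with $m_\pm>0$. Compare the density of $W$ with the density proportional to $\exp(-s^+/\alpha_+-s^-/\alpha_-)$, where $\alpha_\pm=\sqrt{m_\pm}\,(\sqrt{m_+}+\sqrt{m_-})$. As relative entropy is non-negative,
\[
h(W)\le\log(\alpha_++\alpha_-)+\frac{m_+}{\alpha_+}+\frac{m_-}{\alpha_-}=1+2\log(\sqrt{m_+}+\sqrt{m_-}).
\]
Apply this to
\[
W=S_k-T=\big(S_k-U_k(\theta)\big)+\big(U_k(\theta)-M_N-\sigma Z\big).
\]
By Lemma 3(i) the first bracket is non-negative with mean at most $\delta$. The second has $L^1$ norm at most $\rho_k^{1/2}+\sigma$. So we may take $m_-=\rho_k^{1/2}+\sigma$ and $m_+=\delta+m_-$. Pass to the limit along the games, and then let $\sigma\downarrow0$.\done

\head{Proof of Proposition 2.} The record and $Y$ are independent given $\theta$. So
\[
I(Y;\F_N)\le I(Y;\theta)=h(Y)-h(\delta\mathcal E)=h(Y)-1-\log\delta .
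\]
Also $\Var Y=\E M_N^2-\rho_0+\delta^2\to1-\rho(0)+\delta^2$. Hence
\begin{equation}
\limsup I(Y;\F_N)\le\tfrac12\log\big(2\pi e(1-\rho(0)+\delta^2)\big)-1-\log\delta . \tag{budget}
\end{equation}
We use this twice. The function $\rho$ does not depend on $\delta$, so $\delta$ may be chosen in terms of $t$.

First take $\delta=\sqrt{1-t}$ and compare (budget) with Lemma 5. The terms $\frac12\log\frac1{1-t}$ cancel, and we obtain $\int_0^t\rho(s)(1-s)^{-2}\,\mathrm ds\le C$ for all $t<1$. As $\rho$ is non-increasing, it follows that
\[
\frac{\rho(t)}{2(1-t)}\le\int_{2t-1}^t\frac{\rho(s)}{(1-s)^2}\,\mathrm ds\to0\quad\text{as }t\uparrow1 .
\]
We can therefore choose $\delta=\delta(t)>0$ so that, as $t\uparrow1$,
\[
\phi:=\rho(t)^{1/2}/\delta\to0\quad\text{and}\quad\delta/\sqrt{1-t}\to0 .
\]
By the chain rule, the informations in Lemmas 5 and 6 add up to $I(Y;\F_N)$. Compare the sum of their lower bounds with (budget), discarding the non-negative integral. After cancellation,
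\[
\tfrac12\log\big(1-\rho(0)+\delta^2\big)\ge-C\big(\delta/\sqrt{1-t}\big)^{1/2}-2\log\big(\sqrt{1+\phi}+\sqrt\phi\big).
\]
As $t\uparrow1$ the right side tends to $0$ and $\delta\to0$. Hence $\rho(0)=0$.\done

\head{Remark.} The cancellation explains the choice of exponential noise. Incentives tell us only that the gap $S_k-U_k(\theta)$ is non-negative with mean at most $\delta$. Among such variables the exponential has the greatest entropy. So the entropy of the gap can never exceed its initial value.

\head{Proof of Theorem 2.} Proposition 2 says that $\E(M_N-u(\theta))^2\to0$. By Lemma 1, $u(\theta)$ is therefore asymptotically standard normal. As $u$ is monotone,
\[
\P(u(\theta)\le u(y))\ge G(y),\qquad\P(u(\theta)\ge u(y))\ge1-G(y).
\]
So $\Phi(u(y))\to G(y)$, which is (i). Since $0<G(\theta)<1$ almost surely, it follows that $M_N-z(\theta)\to0$ in probability. With Lemma 1 this gives (ii).

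It follows also that the events $\{\theta\le y\}$ and $\{M_N\le z(y)\}$ differ by a set of vanishing probability. Their conditional probabilities given $\F_{k(t)}$ therefore differ by $o(1)$ in $L^1$. The last part of Lemma 1 now gives (iii).\done

\head{Proof of Theorem 1.} Fix $y>\theta_0$ with $G(y)<1$, and put $\pi_k=\P(\theta\le y\mid\F_k)$. This martingale lies in $[0,1]$, so $\sum_k\E(\Delta\pi_k)^2\le1$. By (sil), and since $x_k\le\theta$,
\begin{align*}
\E[\Delta\pi_k\,(\hat a_k-\omega_k)\mid\F_k^-]
&=q\varepsilon\,\E[\one_{\{\theta\le y\}}(\hat x_k-x_k)\mid\F_k^-]\\
&\ge q\varepsilon\,\pi_{k-1}(\hat x_k-y).
\end{align*}
The left side is at most $\E[(\Delta\pi_k)^2\mid\F_k^-]^{1/2}$. Hence
\[
\E\sum_k\big(\pi_{k-1}(\hat x_k-y)^+\big)^2\le(q\varepsilon)^{-2}.
\]
Take $b>0$, and separate the periods with $\pi_{k-1}\le b$ from the others. The Cauchy--Schwarz inequality gives
\[
\E\sum_kw_k^2(\hat x_k-y)^+\le\int_0^1\P(\pi_{k(t)}\le b)\,\mathrm dt+\frac{w_*}{q\varepsilon b}.
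\]
The last term tends to $0$ by (long). By Theorem 2, the upper limit of the integral is at most
\[
\int_0^1\P\left(\Phi\Big(\frac{z(y)-B_t}{\sqrt{1-t}}\Big)\le b\right)\mathrm dt,
\]
and this tends to $0$ with $b$. So $\E\sum_kw_k^2(\hat x_k-y)^+\to0$.

Now $\E x_k=\E\hat x_k$, and $\hat x_k=0$ when $X_k\ge0$. Thus $\limsup\mathcal R\le y/\E\theta$, and we let $y\downarrow\theta_0$. The assertion about the discount follows, since $\E|\gamma_k|\le C\varepsilon\,\E x_k$ by (Dye).\done

\head{Proof of Theorem 3.} Let $d_k=\E[\Delta M_k\mid\theta,\F_k^-]$, so that $|d_k|\le C\varepsilon w_k$. Put $Q_k=\E[\sum_{j\le N}d_j\mid\theta,\F_k]$. By Lemma 2(i),
\[
U_k(\theta)=M_k-\sum_{j\le k}d_j+Q_k,\qquad\text{so}\qquad\partial U_k(\theta)=w_kg_k+\partial Q_k .
\]
If $X_k<0$ and $x_k<\theta$, then $\partial U_k(\theta)\le0$, and so $|\partial Q_k|\ge w_k/C$. But $Q$ is a martingale, so (diff) gives
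\[
\E\sum_k(\partial Q_k)^2\le C\,\E Q_N^2\le C\Big(\varepsilon\sum_kw_k\Big)^2 .
\]
The theorem follows.\done

\section{Conclusions}

Statistical observability can enforce candour among managers who care only about prices. It does so in every equilibrium when discretion is small and private, its distribution is atomless and reaches down to zero, and the record is much longer than $\varepsilon^{-2}$ periods. The market never rules out that the manager has almost no discretion. It therefore cannot go on expecting substantial concealment, for a long record would settle the matter. Silence then comes to mean that there is no news.

Two questions are left open. The first is whether $\mathcal R\to0$ as $N\to\infty$ with $\varepsilon$ fixed. We need $\varepsilon\to0$ so that, as in a diffusion model, concealment alters the drift of the abnormal price but not its volatility. Without this the entropy bounds no longer match. The second concerns the end of the manager's tenure. Candour is never exact: in the last period $\partial U_N(\theta)=w_Ng_N$, so he is sparing. Theorem 1 shows that such burning of reputation accounts for a vanishing share of his opportunities, but it does not locate a switching time.

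\section{References}

\begingroup\parindent0pt\parskip3pt

[Aum65] R. J. Aumann: Integrals of set-valued functions. J. Math. Anal. Appl. 12, 1--12 (1965)

[Aum76] R. J. Aumann: An elementary proof that integration preserves uppersemicontinuity. J. Math. Econ. 3, 15--18 (1976)

[Bac] K. Back: Insider trading in continuous time. Rev. Financ. Stud. 5, 387--409 (1992)

[BerMTV] J. Bertomeu, I. Marinovic, S. J. Terry and F. Varas: The dynamics of concealment. J. Fin. Econ. 143, 227--246 (2022)

[BeyD] A. Beyer and R. A. Dye: Reputation management and the disclosure of earnings forecasts. Rev. Acc. Stud. 17, 877--912 (2012)

[CovT] T. M. Cover and J. A. Thomas: Elements of Information Theory, 2nd ed. Wiley (2006)

[CriMS] M. W. Cripps, G. J. Mailath and L. Samuelson: Imperfect monitoring and impermanent reputations. Econometrica 72, 407--432 (2004)

[DeM] B. De Meyer: Price dynamics on a stock market with asymmetric information. Games Econ. Behav. 69, 42--71 (2010)

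[Dun] T. E. Duncan: On the calculation of mutual information. SIAM J. Appl. Math. 19, 215--220 (1970)

[Dye] R. A. Dye: Disclosure of nonproprietary information. J. Acc. Res. 23, 123--145 (1985)

[EinZ] E. Einhorn and A. Ziv: Intertemporal dynamics of corporate voluntary disclosures. J. Acc. Res. 46, 567--589 (2008)

[EkmGMSW] M. Ekmekci, L. Gorno, L. Maestri, J. Sun and D. Wei: Learning from manipulable signals. arXiv:2007.08762 (2020)

[EthK] S. N. Ethier and T. G. Kurtz: Markov Processes: Characterization and Convergence. Wiley (1986)

[FaiS] E. Faingold and Y. Sannikov: Reputation in continuous-time games. Econometrica 79, 773--876 (2011)

[FudL] D. Fudenberg and D. K. Levine: Maintaining a reputation when strategies are imperfectly observed. Rev. Econ. Stud. 59, 561--579 (1992)

[GieO] M. B. Gietzmann and A. J. Ostaszewski: The kind of silence: managing a reputation for voluntary disclosure in financial markets. arXiv:2210.11315 (2022)

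[Gos] O. Gossner: Simple bounds on the value of a reputation. Econometrica 79, 1627--1641 (2011)

[GroH] S. J. Grossman and O. D. Hart: Disclosure laws and takeover bids. J. Finance 35, 323--334 (1980)

[Gru] M. D. Grubb: Developing a reputation for reticence. J. Econ. Man. Strat. 20, 225--268 (2011)

[Kyl] A. S. Kyle: Continuous auctions and insider trading. Econometrica 53, 1315--1335 (1985)

[LafT] J.-J. Laffont and J. Tirole: The dynamics of incentive contracts. Econometrica 56, 1153--1175 (1988)

[Pei1] H. Pei: Trust and betrayals: reputational payoffs and behaviors without commitment. arXiv:2006.08071 (2020)

[Pei2] H. Pei: Repeated communication with private lying cost. arXiv:2006.08069 (2020)

\endgroup

\section*{Appendix}

\noindent\textbf{Proof of Proposition 1.} There are finitely many public records. Let $\mathcal D(y)$ be the set of their laws that a manager with discretion $y$ can produce. By (sil) it is defined by finitely many linear constraints, so it is compact and convex. It increases with $y$. It also varies continuously with $y$, because the law is jointly continuous in $y$ and in the probabilities of using the opportunities to withhold.

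Every $\nu\in\mathcal D(1)$ has full support. Its conditional probabilities of silence $\hat a_k$ therefore define, through (Dye) and (abn), a function $M_N^\nu$ of the record which is continuous in $\nu$. Let $\mathcal B(y,\nu)$ be the set of laws in $\mathcal D(y)$ that maximize the mean of $M_N^\nu$. It is non-empty, compact and convex, and it has closed graph by the maximum theorem.

Let $\Psi(\nu)\subset\mathcal D(1)$ be the set of integrals against $\mathrm dG$ of measurable selections from $\mathcal B(\cdot,\nu)$. The integral of a bounded measurable correspondence with non-empty closed values in Euclidean space, over an atomless measure, is non-empty, compact and convex. Integration also preserves upper semicontinuity in a parameter [Aum65, Aum76]. Kakutani's theorem therefore gives $\nu\in\Psi(\nu)$. The corresponding selection, completed by a measurable best reply on any exceptional null set, is an equilibrium.

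Now let $\theta$ be common knowledge. In any equilibrium Lemma 2(i) gives $U_k(\theta)=\E[M_N\mid\F_k]=M_k$. So $\partial U_k(\theta)=w_kg_k>0$ when $X_k<0$, and the manager is sparing. Conversely, if the market expects sparing behaviour, then $M$ is a martingale under that behaviour and a supermartingale under any other. So sparing behaviour is an equilibrium.\done

\head{Symbols list:}

$X_k$, $\omega_k$: earnings surprise and indicator of silence, \S2;

$q$: probability of early news; $\varepsilon\theta$: share of bad news that can be withheld, \S2;

$G$, $\theta_0$: distribution of $\theta$ and least point of its support, \S2;

$w_k$, $w_*$, $t_k$: pay weights, their maximum and the associated clock, \S2;

$x_k$, $a_k$, $\gamma_k$: concealment, probability of silence and price of silence, \S2;

$\mathcal R$: concealment ratio; $M_k$: normalized cumulated abnormal price, \S2;

$U_k(y)$, $u(y)$: value of discretion $y$ at times $k$ and $0$, \S3.2;

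$Y$, $\Theta$, $S_k$: noisy rent, shadow manager and his value, \S3.3;

$\rho_k$: the manager's mean square error in predicting $M_N$, \S5.

\end{document}
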